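\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,times,hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assu}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Near-Optimal Regret for Adversarial Linear Contextual Bandits with Graph-Structured Side Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

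\begin{document}
\maketitle

\begin{abstract}
We revisit the adversarial graphical contextual bandits of Wang et al., with $K$ actions, $d$-dimensional i.i.d.\ contexts, feedback graphs of average independence number $\alpha$, and an oracle that reports the observed losses at one extra context per round. Their main regret bound is never below $\sqrt{KdT\log K}$, whatever the graphs. Under the same assumptions, our first algorithm, \texttt{EXP3-LGC-L}, has regret at most $5\sqrt{\alpha dT\log K}$ for undirected graphs, with a further factor $\mathcal O(\sqrt{\log T})$ for directed graphs. We also prove the lower bound $\Omega(\sqrt{\alpha dT\log(2K/\alpha)})$. Our second algorithm, \texttt{EXP3-LGC-R}, runs in polynomial time, knows neither the context distribution nor its covariance, and has regret $\widetilde{\mathcal O}(\sqrt{\alpha dT}+d^2)$ against a nonoblivious adversary. Finally, for known log-concave or sub-Gaussian product distributions the oracle can be dropped. The regret is then $\widetilde{\mathcal O}(\sqrt{(K+\alpha d)T})$, and the term $K$ cannot be removed.
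\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in a multi-armed bandit problem often sees more than the loss of its own action. It may receive a \emph{context} before acting, and afterwards it may receive \emph{side observations}, namely the losses of the neighbors of its action in a feedback graph. A promotion on a social network has both features: the product comes with a description, and an offer to one user also shows how that user's followers respond.

Wang, Li, Zhou, Giannakis, Varshney and Zhao~\cite{wang} formalized this situation with adversarial linear losses. They assume that the context distribution is known, and that an oracle reports the losses of the observed actions at a second, independent context. For undirected graphs, their main result (Theorem~1 and Corollary~1 of~\cite{wang}) bounds the regret by
\begin{equation}
\label{eq:old}
\mathcal O\Big(\sqrt{\big(K\sigma^2/\lambda_{\min}+\alpha d\big)\,T\log K}\Big).
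\end{equation}
Here $\sigma$ bounds the norm of a context and $\lambda_{\min}$ is the least eigenvalue of $\Sigma=\E[XX^\top]$. Since $\sigma^2\ge\operatorname{tr}\Sigma\ge d\lambda_{\min}$, the first term in~\eqref{eq:old} is at least $Kd$. Thus the bound shows no gain from the graphs, and it is arbitrarily large for ill-conditioned contexts. Their second result avoids this term, but it is stated only for nonnegative loss vectors and nonnegative contexts with independent coordinates. They leave a tight lower bound as an open problem.

In this paper we determine the minimax regret of this model, and then examine its two strong assumptions in turn. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of~\cite{wang}, \texttt{EXP3-LGC-L} has regret at most $5\sqrt{\alpha dT\log K}$ for undirected graphs and $\mathcal O(\sqrt{\alpha dT\log K\log T})$ for directed graphs (Theorem~\ref{thm:known}). This holds for signed losses and every context distribution, and it improves~\eqref{eq:old} by a factor of order at least $\sqrt{K/\alpha}$.
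\item Every algorithm has regret $\Omega(\sqrt{\alpha dT\log(2K/\alpha)})$ on some instance, even with the oracle (Theorem~\ref{thm:lb}). For undirected graphs the two bounds agree up to a constant when $\alpha\le K^{0.99}$, and up to $\mathcal O(\sqrt{\log K})$ always.
\item The context distribution need not be known. Given the oracle, the polynomial-time algorithm \texttt{EXP3-LGC-R} has regret $\widetilde{\mathcal O}(\sqrt{\alpha dT}+d^2)$ (Theorem~\ref{thm:unknown}). Both the losses and the directed graphs may be chosen adaptively.
\item For a known log-concave or sub-Gaussian product distribution, \texttt{EXP3-LGC-L} has regret $\widetilde{\mathcal O}(\sqrt{(K+\alpha d)T})$ \emph{without} the oracle (Theorem~\ref{thm:free}). The term $K$ is then unavoidable in general (Theorem~\ref{thm:lbfree}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:L} and~\ref{sec:R} present the two algorithms. Section~\ref{sec:lb} gives the lower bounds and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

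\textbf{Notation.} We write $\|x\|_A^2=x^\top Ax$, and $e_j$ for a standard basis vector. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Squares, reciprocals and absolute values of vectors in $\R^K$ are taken coordinatewise. Conditional expectation given the history $\mF_{t-1}$ is denoted by $\E_t$.

\section{Related work}
\label{sec:rw}
\textbf{Contextual bandits:} Neu and Olkhovskaya~\cite{neu20} introduced adversarial linear contextual bandits and obtained regret $\widetilde{\mathcal O}(\sqrt{KdT})$ for a known distribution. We use their reduction to one learning problem per context, and our oracle-free estimator is the graph version of theirs. Log-concave contexts were used for first- and second-order bounds in~\cite{olk}. For an unknown distribution, Liu, Wei and Zimmert~\cite{liu} and van Erven et al.~\cite{erven} treat a shared-parameter model, which contains ours in dimension $Kd$. Their bounds then read $\widetilde{\mathcal O}(Kd\sqrt T)$ in exponential time and $\widetilde{\mathcal O}((Kd)^{3/2}\sqrt T)$ in polynomial time, respectively. These works use neither a graph nor the oracle.

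\textbf{Graphical bandits:} Feedback graphs are due to Mannor and Shamir~\cite{mannor}. Without contexts the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$~\cite{alon,kocak}, and the logarithmic factor was refined in~\cite{eldowa,chen}. Our Theorem~\ref{thm:lb} places a copy of the disjoint-clique instance of Chen, He and Zhang~\cite{chen} at each of $d$ contexts. As in their proof, we compare with a mixture of alternatives.

\textbf{Graphical contextual bandits:} The closest work is~\cite{wang}, and we know of no later improvement in its model. The results of~\cite{singh,zhang23,zhang24,wen} require a fixed mean loss function. In \emph{cross-learning}~\cite{balseiro}, an observed action reveals its exact loss at every context. From that literature we take the idea of dividing by an observation probability averaged over contexts. Schneider and Zimmert~\cite{schneider} handled an unknown distribution in that model. Huang and Huang~\cite{huang} extended their method to obtain regret $\widetilde{\mathcal O}(\sqrt{\alpha T})$ for a fixed known graph and an oblivious adversary. In our setting only one extra context is revealed, so the loss function must be recovered by regression. Moreover, the graphs vary and the adversary adapts.

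\section{Preliminaries}
\label{sec:setting}
The action set is $V=\{1,\dots,K\}$, with $K\ge2$. In round $t=1,\dots,T$, the adversary secretly picks a graph $G_t$ on $V$ and vectors $\theta_{i,t}\in\R^d$ for $i\in V$. Put $\ell_t(x,i)=\ip{x}{\theta_{i,t}}$, and let $S_{i,t}$ consist of $i$ and its out-neighbors in $G_t$. The agent sees a context $X_t$, draws $I_t\sim\pi_t(\cdot|X_t)$, and suffers $\ell_t(X_t,I_t)$. It is then shown $G_t$ and the losses $\ell_t(X_t,i)$ for $i\in S_{I_t,t}$.

\begin{assu}[i.i.d.\ contexts]
\label{as:iid}
Each $X_t$ is drawn from a distribution $\mD$, independently of the past. For $x$ in the support $\mX$ of $\mD$ we have $\|x\|_2\le\sigma$ and $|\ell_t(x,i)|\le1$. Also $\|\theta_{i,t}\|_2\le L$.
\end{assu}
\begin{assu}[nonoblivious adversary]
\label{as:adv}
The graph $G_t$ and the vectors $\theta_{i,t}$ are arbitrary functions of $\mF_{t-1}$. This history contains all contexts and all random choices of the agent before round $t$, as well as any randomness of the adversary.
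\end{assu}
\begin{assu}[extra observation oracle]
\label{as:oracle}
After acting, the agent receives an independent $\tilde X_t\sim\mD$ and the losses $\ell_t(\tilde X_t,i)$ for $i\in S_{I_t,t}$.
\end{assu}
\begin{assu}[known distribution]
\label{as:known}
The agent knows $\mD$, and $\Sigma=\E[X_tX_t^\top]$ is invertible.
\end{assu}

Wang et al.\ make all four assumptions. We make the first two throughout and say when we use the others. The regret against the best fixed measurable policy $\pi^*:\mX\to V$ is
\[
\mR_T=\sup_{\pi^*}\E\sum_{t=1}^T\big(\ell_t(X_t,I_t)-\ell_t(X_t,\pi^*(X_t))\big).
\]
The functions $\pi_t$ and $\ell_t$ are determined by $\mF_{t-1}$. Therefore, as in~\cite{neu20},
\begin{equation}
\label{eq:ghost}
\mR_T=\sup_{\pi^*}\int\mR_T(x,\pi^*(x))\,d\mD(x),\qquad
\mR_T(x,j):=\E\sum_{t=1}^T\ip{\pi_t(\cdot|x)-e_j}{\ell_t(x,\cdot)}.
\end{equation}

\begin{definition}[Independence number]
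We let $\alpha(G_t)$ be the largest size of a set of actions with no edge between any two of them.
\end{definition}

As in Corollaries~1 and~2 of~\cite{wang}, tuning uses $T$ and a bound on the independence numbers. We assume that the agent is given a number $\alpha\ge\frac1T\sum_t\E[\alpha(G_t)]$. We set $\nu=1$ when the graphs are undirected and $\nu=2\log(eT)$ when they may be directed. Define
\[
q_t(i|x)=\sum_{j:\,i\in S_{j,t}}\pi_t(j|x),\qquad
\bar\pi_t(i)=\int\pi_t(i|x)\,d\mD(x),\qquad
\bar q_t(i)=\int q_t(i|x)\,d\mD(x).
\]
All our policies are strictly positive. The next lemma is a form of the graph inequalities in~\cite{mannor,alon,kocak}.

\begin{lemma}
\label{lem:graph}
For $\beta\in[1/T,1]$, we have $\sum_i\bar\pi_t(i)\min\{1,\beta/\bar q_t(i)\}\le\beta\nu\,\alpha(G_t)$.
\end{lemma}

We also use the standard inequality for exponential weights~\cite{auer}. If $p_t(i)\propto\exp(-\eta\sum_{s<t}y_s(i))$ and $\eta y_t(i)\ge-1$ for all $t$ and $i$, then for each $j$,
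\begin{equation}
\label{eq:hedge}
\sum_t\ip{p_t-e_j}{y_t}\le\frac{\log K}{\eta}+\eta\sum_t\ip{p_t}{y_t^2}.
\end{equation}

\section{The \texttt{EXP3-LGC-L} algorithm}
\label{sec:L}

\begin{algorithm}[htb]
\caption{\texttt{EXP3-LGC-L}}
\label{alg:L}
\textbf{Input:} $\beta\in(0,1/2]$ and $\mD$. Put $\eta(x)=\beta/(d+\|x\|_{\Sigma^{-1}}^2)$.\\
\textbf{For} $t=1,\dots,T$, \textbf{do:}
\begin{enumerate}
\item Play $I_t\sim\pi_t(\cdot|X_t)$, where $\pi_t(i|x)\propto\exp\big(-\eta(x)\sum_{s<t}y_s(x,i)\big)$. Receive $G_t$ and the feedback.
\item \emph{With the oracle}, set $X_t'=\tilde X_t$ and $\Sigma_{i,t}=\bar q_t(i)\Sigma$.\\
\emph{Without the oracle}, set $X_t'=X_t$ and $\Sigma_{i,t}=\int q_t(i|x)\,xx^\top d\mD(x)$.
\item For each $i$, set $\hat\theta_{i,t}=\I\{i\in S_{I_t,t}\}\,\Sigma_{i,t}^{-1}X_t'\,\ell_t(X_t',i)$ and $b_t(x,i)=\eta(x)\|x\|^2_{\Sigma_{i,t}^{-1}}$.
\item Let $\operatorname{clip}_x$ be the projection onto $[-\frac1{2\eta(x)},\frac1{2\eta(x)}]$, and define
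\[
y_t(x,i)=\begin{cases}\operatorname{clip}_x\big(\ip{x}{\hat\theta_{i,t}}\big)-b_t(x,i)/2&\text{if }b_t(x,i)\le1,\\-1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\textbf{End For}
\end{algorithm}

The last letter in the name of Algorithm~\ref{alg:L} stands for \textbf{L}everage. The variance of the loss estimate at $x$ grows with the leverage $\|x\|^2_{\Sigma^{-1}}$, and the learning rate $\eta(x)$ cancels this growth. The price is the term $\log K/\eta(x)$, whose average is only $2d\log K/\beta$ because the mean leverage is $d$.

The term $K\sigma^2/\lambda_{\min}$ in~\eqref{eq:old} pays for uniform exploration, which keeps signed estimates bounded. We clip the estimates instead, and offset the bias by a bonus in the manner of \texttt{EXP3.P}~\cite{auer}.

\begin{claim}
\label{cl:est}
Fix $x\in\mX$, $i$ and $t$, and omit the arguments $(x,i)$. In both versions of the algorithm,
\[
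\eta y_t\ge-1,\qquad \E_t[y_t]\le\ell_t,\qquad \ell_t-\E_t[y_t]+\eta\,\E_t[y_t^2]\le3\min\{1,b_t\}.
\]
\end{claim}

\subsection{Regret analysis for \texttt{EXP3-LGC-L}}

\begin{theorem}
\label{thm:known}
Under Assumptions~\ref{as:iid}--\ref{as:known}, \textup{\texttt{EXP3-LGC-L}} with the oracle and $\beta=\min\{\frac12,\sqrt{d\log K/(\nu\alpha T)}\}$ satisfies
\[
\mR_T\le5\sqrt{\nu\alpha dT\log K}.
\]
\end{theorem}

The theorem rests on the following consequence of Claim~\ref{cl:est}.

\begin{lemma}
\label{lem:master}
Both versions of \textup{\texttt{EXP3-LGC-L}} satisfy
\[
\mR_T\le\frac{2d\log K}{\beta}+3\,\E\sum_{t=1}^T\sum_{i\in V}\int\pi_t(i|x)\min\{1,b_t(x,i)\}\,d\mD(x).
\]
\end{lemma}

Without the oracle, the contexts at which an action is observed form a biased sample, and $\Sigma_{i,t}$ may be far smaller than $\bar q_t(i)\Sigma$. A small-ball condition ensures that this happens in only $\mathcal O(\log(4/\bar q_t(i)))$ directions.

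\begin{definition}[Spread distribution]
For $\kappa\ge1$, the distribution $\mD$ is $\kappa$-\textbf{spread} if every orthogonal projection $\Pi$ of rank $k\ge1$ satisfies
$\PP\big(\|\Pi\Sigma^{-1/2}X_t\|_2^2\le k/\kappa\big)\le2e^{-k/\kappa}$.
\end{definition}

\begin{claim}
\label{cl:spread}
Let $X_t$ be an affine image of a centered vector $\xi$ with identity covariance. If $\xi$ is log-concave, then $\mD$ is $\mathcal O(1)$-spread. If $\xi$ has independent coordinates of sub-Gaussian norm at most $\psi$, then $\mD$ is $\mathcal O(\psi^4)$-spread.
\end{claim}

\begin{theorem}
\label{thm:free}
Let Assumptions~\ref{as:iid}, \ref{as:adv} and~\ref{as:known} hold, and let $\mD$ be $\kappa$-spread. Put $A=\kappa(2\nu\alpha+K\log(4T)/d)$. Then \textup{\texttt{EXP3-LGC-L}} without the oracle and with $\beta=\min\{\frac12,\sqrt{d\log K/(AT)}\}$ satisfies
\[
\mR_T\le5\sqrt{\kappa\big(2\nu\alpha d+K\log(4T)\big)\,T\log K}.
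\]
\end{theorem}

\subsection{Discussion}
Neither theorem involves $\sigma$ or $\lambda_{\min}$. Theorem~\ref{thm:free} covers, for instance, the uniform distribution on any convex body and the Bernoulli contexts in the experiments of~\cite{wang}. For such contexts it matches Theorem~\ref{thm:known} up to a constant once $d\ge K\log(4T)/\alpha$. Algorithm~\ref{alg:L} evaluates integrals under $\mD$, and we make no claim about their cost. The algorithm of the next section needs no integrals.

\begin{remark}
The proofs in~\cite{wang} replace $X_t$ by an independent copy inside a nonlinear function of $\ip{X_t}{\hat\theta_{i,t}}$. Their estimator depends on $X_t$ through $q_t(i|X_t)$, and we do not see how to justify that step. We compare with their bounds as stated and do not use them. In our proofs the variance is computed at a fixed context $x$.
\end{remark}

\section{The \texttt{EXP3-LGC-R} algorithm}
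\label{sec:R}
We now keep the oracle and drop Assumption~\ref{as:known}. The agent knows only $K,d,T,\alpha$ and the bounds $\sigma,L$. After rescaling we may take $\sigma=1$ and replace $L$ by $\max\{1,\sigma L\}$. Put
\[
U=2KdTL,\qquad \iota=\lceil C_0\log U\rceil,\qquad \lambda=(LT)^{-2}.
\]
Here and below, $C_0,C_1,C_2$ are sufficiently large absolute constants.

\begin{algorithm}[htb]
\caption{\texttt{EXP3-LGC-R}}
\label{alg:R}
\textbf{Input:} $\beta\in(0,1]$. Play uniformly in round $1$.\\
\textbf{For} $n=1,2,4,\dots$, run an \emph{epoch} on rounds $n+1,\dots,\min\{2n,T\}$, starting with no open records.
\begin{enumerate}
\item The \emph{levels} are the numbers $m\in\{d\iota,2d\iota,4d\iota,\dots\}$ with $m\le n/(C_1d\iota)$. For each level, put $A_0=n\lambda I$ and, for $k=1,\dots,n$,
\[
w_k(x)=\min\Big\{1,\frac{m}{n\,x^\top A_{k-1}^{-1}x}\Big\},\qquad A_k=A_{k-1}+w_k(X_k)X_kX_k^\top .
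\]
Then set
\[
w=\frac1n\sum_{k=1}^nw_k,\qquad \mE_m=\{x:n\,x^\top A_n^{-1}x\le m\},\qquad P=\Big(\lambda I+\frac1n\sum_{k=1}^nw(\tilde X_k)\tilde X_k\tilde X_k^\top\Big)^{-1}.
\]
Let $\eta=\beta/(C_2m\iota^3)$ and $h=m\iota$. Cut the epoch into consecutive blocks $\mT_1,\mT_2,\dots$ of $h$ rounds. All these objects depend on $m$.
\item The level of a context $x$ is the least $m$ with $x\in\mE_m$. If there is none, $\pi_t(\cdot|x)$ is uniform. Otherwise, with the objects of that level and for $t\in\mT_b$,
\[
\pi_t(i|x)\propto\exp\Big(-\eta\sum_{c\le b-2}\hat\ell_c(x,i)\Big).
\]
\item In each round $t$, play $I_t\sim\pi_t(\cdot|X_t)$ and update the records, which are common to all levels.
\begin{enumerate}
\item For each open record $(s,i)$, draw $I'\sim\pi_s(\cdot|X_t)$ and close the record if $i\in S_{I',s}$. If it survives, close it with probability $\beta$.
\item Open a record $(t,i)$ for each $i\in S_{I_t,t}$.
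\end{enumerate}
Let $J_{s,t}(i)=1$ if record $(s,i)$ is open at the end of round $t$, and $J_{s,t}(i)=0$ otherwise.
\item When block $b+1$ of a level is complete, set
\[
M_b=\lambda I+\frac1h\sum_{t\in\mT_{b+1}}w(X_t)X_tX_t^\top,\qquad Q_b=2P-PM_bP,
\]
\[
\hat\ell_b(x,i)=\sum_{s}N_{s,b}(i)\big(1+x^\top Q_bv_s(i)\big),
\]
where $N_{s,b}(i)=\sum_{t\in\mT_b}J_{s,t}(i)$ and $v_s(i)=w(\tilde X_s)\tilde X_s\ell_s(\tilde X_s,i)$.
\end{enumerate}
\textbf{End For}
\end{algorithm}

Algorithm~\ref{alg:R}, named for \textbf{R}eplay, must replace the two unknown quantities $1/\bar q_s(i)$ and $\Sigma^{-1}$. A nonoblivious adversary can correlate its choices with the error of any estimate formed from past contexts. We therefore use contexts that arrive \emph{after} the loss has been chosen.

For $1/\bar q_s(i)$, an observation made in round $s$ is charged once per round until the policy $\pi_s$, replayed on a new context, would have observed $i$ again. This is geometric resampling~\cite{bartok} run in real time, with implicit exploration~\cite{kocak}. Waiting times were also used by Neu and Valko~\cite{valko} for randomly available actions. In each round after $s$, an open record $(s,i)$ closes with conditional probability
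\[
\rho_s(i)=\beta+(1-\beta)\bar q_s(i)\ \ge\ \max\{\beta,\bar q_s(i)\}.
\]
Records that would last long are rarely opened. As a result, few records are open at once, however the graphs change. Write $N_s(i)=\sum_tJ_{s,t}(i)$, and call an event \emph{likely} if it fails with probability at most $U^{C}e^{-\iota}$ for an absolute constant $C$.

\begin{claim}
\label{cl:life}
It is likely that, for all $i$ and all $s,t$ in an epoch, $N_s(i)\le2\iota/\rho_s(i)$ and $\sum_{s'}J_{s',t}(i)\lesssim\iota^2$.
\end{claim}

For $\Sigma^{-1}$, the weights $w$ cap the leverage at $\mathcal O(m)$, as in online row sampling~\cite{cohen} and uncertainty-weighted regression~\cite{he}. The matrix $P$ is a first estimate of the inverse of
\[
M=\lambda I+\int w(x)\,xx^\top d\mD(x).
\]
The matrix $Q_b$ is one Newton--Schulz step on later contexts, which makes the bias quadratic in the error of $P$. Let $\Theta=\{\theta:\|\theta\|_2\le L,\ \sup_{x\in\mX}|x^\top\theta|\le1\}$.

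\begin{claim}
\label{cl:pre}
Each level satisfies $\E[\mD(\mE_m^c)]\le d\iota/m$. Moreover, the following are likely to hold together:
\begin{enumerate}
\item[(a)] $\|x\|_{M^{-1}}^2\le7m$ for all $x\in\mE_m$, and $w(x)\|x\|_{M^{-1}}^2\le7m$ for all $x$;
\item[(b)] $\|Py\|_M\le2\|y\|_{M^{-1}}$ and $\|(I-PM)y\|_M\lesssim\sqrt{m\iota/n}\,\|y\|_M$ for all $y\in\R^d$;
\item[(c)] $\|(I-PM)\theta\|_M\lesssim\sqrt{d\iota/n}$ for all $\theta\in\Theta$.
\end{enumerate}
\end{claim}

\subsection{Regret analysis for \texttt{EXP3-LGC-R}}

\begin{theorem}
\label{thm:unknown}
Under Assumptions~\ref{as:iid}--\ref{as:oracle}, \textup{\texttt{EXP3-LGC-R}} with $\beta=\min\{1,\iota^3\sqrt{d/(\alpha T)}\}$ satisfies
\[
\mR_T\lesssim\iota^4\big(\sqrt{\alpha dT}+d^2\big)
\]
for directed and undirected graphs. It uses $\operatorname{poly}(K,d,T)$ arithmetic operations and exponentials.
\end{theorem}

Here $\Sigma$ may be singular. For $T\ge d^3/\alpha$, ignorance of the distribution costs only logarithmic factors. The proof compares the algorithm with an ideal one that is charged at once for the expected future payments of every open record.

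\section{Lower bounds}
\label{sec:lb}
Both results below use a fixed, known, undirected graph and an oblivious adversary. The first one answers the question of~\cite{wang} up to the factor $\sqrt{\log K/\log(2K/\alpha)}$.

\begin{theorem}
\label{thm:lb}
Let $1\le\alpha\le K$ be an integer, let $T\ge\alpha d\log(2K/\alpha)$, and let $\mD$ be uniform on $\{e_1,\dots,e_d\}$. There is a graph of independence number $\alpha$ on which every agent, even with the oracle, has
$\mR_T\gtrsim\sqrt{\alpha dT\log(2K/\alpha)}$ for some loss sequence.
\end{theorem}

The second shows that the oracle cannot be removed from Theorem~\ref{thm:known}, nor the term $K$ from Theorem~\ref{thm:free}.

\begin{theorem}
\label{thm:lbfree}
There is a constant $c>0$ with the following property. Let $n$ be a positive multiple of $4$, $d=n+1$, $K=2^n+1$ and $T\ge n^2K^3$. Let $X_t=(1,\xi_t)$ with $\xi_t$ uniform on $\{\pm1\}^n$, so that $\mD$ is $\mathcal O(1)$-spread. There is a graph of independence number at most $K^{1-c}+1$ on which every agent without the oracle has $\mR_T\ge\sqrt{KT}/48$ for some loss sequence.
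\end{theorem}

\section{Conclusion}
\label{sec:con}
In the model of Wang et al., the minimax regret over graphs of independence number $\alpha$ is $\widetilde\Theta(\sqrt{\alpha dT})$. Up to an additive $\widetilde{\mathcal O}(d^2)$, this rate is attained in polynomial time without knowledge of the context distribution. For known spread distributions, removing the oracle adds $\widetilde{\mathcal O}(\sqrt{KT})$.

Logarithmic gaps remain when $\alpha$ is close to $K$ and when the graphs are directed. We also do not know whether the term $d^2$ is necessary, or whether Theorem~\ref{thm:free} extends to an unknown distribution.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Sections~\ref{sec:setting} and~\ref{sec:L}}

\subsection{Proof of Lemma~\ref{lem:graph}}
\begin{proof}
We use the following fact~\cite[Lemma 10]{alon}. If the vertices of an undirected graph $G$ have positive weights $p_i$, and $q_i$ is the weight of the closed neighborhood of $i$, then $\sum_ip_i/q_i\le\alpha(G)$. With $p=\bar\pi_t$ and $q=\bar q_t$, this settles the undirected case.

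In the directed case, fix $u>0$ and let $H=\{i:q_i\le u\}$. Let $q_i'$ be the closed-neighborhood weights in the graph induced on $H$ with directions ignored. By Cauchy--Schwarz and the fact above,
\[
p(H)^2\le\sum_{i\in H}\frac{p_i}{q_i'}\sum_{i\in H}p_iq_i'\le\alpha(G_t)\cdot2\sum_{i\in H}p_iq_i\le2\alpha(G_t)\,u\,p(H).
\]
Thus $p(H)\le2\alpha(G_t)u$, and
\[
\sum_ip_i\min\{1,\beta/q_i\}=\int_0^1p\{i:q_i\le\beta/y\}\,dy\le\beta+2\alpha(G_t)\beta\log(1/\beta)\le\beta\nu\alpha(G_t).\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:est}}
\begin{proof}
Note that $\eta\le1/2$. If $b_t>1$, then $y_t=-1$, and the assertions follow from $|\ell_t|\le1$.

Suppose $b_t\le1$, and put $z=\ip{x}{\hat\theta_{i,t}}$. In both versions, $\Sigma_{i,t}=\E_t[\I\{i\in S_{I_t,t}\}X_t'(X_t')^\top]$. Hence $\E_t[z]=\ell_t$ and $\eta\E_t[z^2]\le b_t$. Since $|z-\operatorname{clip}_x(z)|\le\eta z^2/2$, we obtain $\ell_t-b_t\le\E_t[y_t]\le\ell_t$. Minkowski's inequality gives $\eta\E_t[y_t^2]\le(\sqrt{b_t}+\sqrt\eta\,b_t/2)^2\le2b_t$. Finally, $\eta y_t\ge-\frac12-\frac\eta2\ge-1$.
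\end{proof}

\subsection{Proofs of Lemma~\ref{lem:master} and Theorem~\ref{thm:known}}
\begin{proof}[Proof of Lemma~\ref{lem:master}]
Apply~\eqref{eq:hedge} at a fixed $x$, take expectations, and use Claim~\ref{cl:est}. This gives
\[
\mR_T(x,j)\le\frac{\log K}{\eta(x)}+3\,\E\sum_{t,i}\pi_t(i|x)\min\{1,b_t(x,i)\}.
\]
Now use~\eqref{eq:ghost} and $\int\|x\|^2_{\Sigma^{-1}}d\mD(x)=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Put $A=\nu\alpha\ge1$. If $\sqrt{d\log K/(AT)}\notin[1/T,1/2]$, then the claimed bound $5\sqrt{AdT\log K}$ exceeds $2T$, and there is nothing to prove. Otherwise, observe that $b_t(x,i)=\eta(x)\|x\|^2_{\Sigma^{-1}}/\bar q_t(i)\le\beta/\bar q_t(i)$ for every $x$. Lemmas~\ref{lem:graph} and~\ref{lem:master} give
\begin{equation}
\label{eq:tune}
\mR_T\le\frac{2d\log K}\beta+3\beta AT=5\sqrt{AdT\log K},
\end{equation}
as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
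\begin{proof}
As before, we may assume $\beta=\sqrt{d\log K/(AT)}\in[1/T,1/2]$. Fix $t$ and $i$, and write $\bar q=\bar q_t(i)$. We show that
\begin{equation}
\label{eq:free}
\int\pi_t(i|x)\min\{1,b_t(x,i)\}\,d\mD(x)\le2\kappa\,\bar\pi_t(i)\min\{1,\beta/\bar q\}+\frac{\beta\kappa\log(4T)}{d}.
\end{equation}
Summing this and applying Lemmas~\ref{lem:graph} and~\ref{lem:master} gives~\eqref{eq:tune} with the present value of $A$.

Inequality~\eqref{eq:free} is clear if $\bar q\le\beta$, so let $\bar q>\beta$. Put $z=\Sigma^{-1/2}x$ and $B=\int q_t(i|x)\,zz^\top d\mD(x)$. Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at most $\bar q/(2\kappa)$, and let $k$ be its rank. If $k\ge1$, then since $0\le q_t(i|x)\le1$,
\[
\frac{k\bar q}{2\kappa}\ge\operatorname{tr}(\Pi B)=\int q_t(i|x)\|\Pi z\|_2^2\,d\mD(x)\ge\frac k\kappa\big(\bar q-2e^{-k/\kappa}\big).
\]
Hence $k\le\kappa\log(4/\bar q)\le\kappa\log(4T)$. Using $\eta(x)\le\beta/d$ and $\eta(x)\|z\|_2^2\le\beta$, we get
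\[
b_t(x,i)=\eta(x)\,z^\top B^{-1}z\le\frac\beta d\,z^\top B^{-1}\Pi z+\frac{2\kappa\beta}{\bar q}.
\]
Since $\pi_t(i|x)\le q_t(i|x)$, we have $\int\pi_t(i|x)\,z^\top B^{-1}\Pi z\,d\mD(x)\le\operatorname{tr}(B^{-1}\Pi B)=k$. This proves~\eqref{eq:free}.
\end{proof}

\subsection{Proof of Claim~\ref{cl:spread}}
\begin{proof}
The condition for $k=1$ is vacuous when $\kappa\ge2$, so let $k\ge2$. Write $X_t=\mu+F\xi$, so that $\Sigma=FF^\top+\mu\mu^\top$. Let the rows of $O$ be $k-1$ orthonormal vectors in the range of $\Pi$ that are orthogonal to $\Sigma^{-1/2}\mu$. Then $H=O\Sigma^{-1/2}F$ satisfies $HH^\top=I_{k-1}$ and $\|\Pi\Sigma^{-1/2}X_t\|_2\ge\|H\xi\|_2$.

In the first case, $H\xi$ is isotropic and log-concave. Theorem~1 of Bizeul~\cite{bizeul} gives an absolute $c_0>0$ such that $\PP(\|H\xi\|_2^2\le\varepsilon(k-1))\le\varepsilon^{c_0(k-1)}$ for all $\varepsilon<c_0$. In the second case, the Hanson--Wright inequality~\cite{rv} gives $\PP(\|H\xi\|_2^2\le(k-1)/2)\le2e^{-c(k-1)/\psi^4}$ for an absolute $c>0$. Both assertions follow because $k-1\ge k/2$.
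\end{proof}

\section{Proofs in Section~\ref{sec:R}}

We use two standard tail bounds, each valid for $r>0$.
\begin{itemize}
\item[(T1)] Adapted variables $\xi_k\in[0,a]$ satisfy $\sum_k\xi_k\le2\sum_k\E[\xi_k|\text{past}]+ar$ with probability at least $1-e^{-r}$. This follows from $e^u\le1+2u$ on $[0,1]$ and Markov's inequality.
\item[(T2)] A sum of martingale differences bounded by $a$, with total conditional variance at most $v$, has absolute value $\lesssim\sqrt{vr}+ar$ with probability at least $1-2e^{-r}$~\cite{freedman}. The same holds in operator norm for independent centered symmetric $d\times d$ matrices, with probability at least $1-2de^{-r}$~\cite{tropp}.
\end{itemize}
The constants are chosen in the order $C_1,C_2,C_0$, and no implicit constant depends on $C_0$. If $\iota^3\sqrt{d/(\alpha T)}\notin[1/T,1]$, the regret bound of Theorem~\ref{thm:unknown} follows from $\mR_T\le2T$. So we assume that $\beta$ equals this quantity and lies in $[1/T,1]$.

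Since $\|P\|\le1/\lambda$ and $\rho_s(i)\ge1/T$, every random variable whose expectation we take is bounded by a fixed polynomial in $U$ and $\iota$. For large $C_0$, restricting such an expectation to a likely event therefore changes it by at most $1$. An intersection of $\operatorname{poly}(U)$ likely events is likely.

\subsection{Proof of Claim~\ref{cl:life}}
\begin{proof}
Omit $i$. We have $\PP(N_s>k\,|\,\mF_s)\le(1-\rho_s)^k$, and $k=\lfloor2\iota/\rho_s\rfloor$ gives the first assertion. When it holds, $J_{s,t}=1$ implies $t-s+1\le2\iota/\rho_s$. Hence
\[
\sum_sJ_{s,t}\le\sum_{s\le t}J_{s,s}\,\I\Big\{\rho_s\le\frac{2\iota}{t-s+1}\Big\}.
\]
The number $\rho_s$ is determined by $\mF_{s-1}$, and $\E_s[J_{s,s}]=\bar q_s\le\rho_s$. So the conditional means of the terms on the right add up to at most $2\iota(1+\log T)$. Apply (T1) with $a=1$ and $r=\iota$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:pre}}
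\begin{proof}
If $x\notin\mE_m$, then $w_k(x)<1$ for every $k$, because $A_{k-1}\preceq A_n$. Thus $n\E[\mD(\mE_m^c)]$ is at most the expected number of $k$ with $w_k(X_k)<1$. Each such step multiplies the determinant by $1+m/n$, while $\det A_n/\det A_0\le(1+1/\lambda)^d$. So there are at most $2(n/m)d\log(1+1/\lambda)\le nd\iota/m$ such steps.

(a) Fix a unit vector $u$. Put $a_k=u^\top A_ku$ and $\xi_k=a_k-a_{k-1}$. By Cauchy--Schwarz and the definition of $w_k$, we have $0\le\xi_k\le(m/n)a_{k-1}$. Also
\[
a_0+\sum_k\E[\xi_k|X_1,\dots,X_{k-1}]=n\,u^\top Mu\in[n\lambda,2n].
\]
For each $\tau\in\{n\lambda,2n\lambda,4n\lambda,\dots\}$ with $\tau\le4n$, apply (T1) with $r=d\iota$ to the variables $\xi_k\I\{a_{k-1}\le4\tau\}\le4\tau m/n$. If $C_1\ge4$, then with probability at least $1-e^{-d\iota}$,
\[
a_0+\sum_k\xi_k\I\{a_{k-1}\le4\tau\}\le2n\,u^\top Mu+\tau.
\]
Suppose this holds for all these $\tau$, and take one in $[nu^\top Mu,\,2nu^\top Mu]$. The right side is then at most $3\tau$. By induction on $k$ all the indicators equal $1$, and so $a_n\le6n\,u^\top Mu$.

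Take a union bound over a $(\lambda/24)$-net of the unit sphere, which has size $U^{\mathcal O(d)}$. Since $\|A_n-6nM\|\le12n$, it is likely that $A_n\preceq6nM+n\lambda I\preceq7nM$. The first assertion of (a) follows from the definition of $\mE_m$. For the second,
\[
w(x)\|x\|^2_{M^{-1}}\le7\sum_kw_k(x)\,x^\top A_{k-1}^{-1}x\le7m.
\]

(b) Condition on $X_1,\dots,X_n$ satisfying (a), and put $\Delta=M^{-1/2}(P^{-1}-M)M^{-1/2}$. This is a centered average of $n$ independent copies of $w(X)zz^\top$, where $X\sim\mD$ and $z=M^{-1/2}X$. These matrices have norm at most $7m$ and mean at most $I$, so their second moment is at most $7mI$. By (T2), it is likely that $\|\Delta\|\lesssim\sqrt{m\iota/n}$, and then $\|\Delta\|\le1/2$ for large $C_1$. Now $M^{1/2}PM^{1/2}=(I+\Delta)^{-1}$ gives the first assertion. As $I-PM=P(P^{-1}-M)$, we get
\begin{equation}
\label{eq:delta}
\|(I-PM)y\|_M\le2\|\Delta M^{1/2}y\|_2,
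\end{equation}
which gives the second.

(c) For a unit vector $u$ and $\theta\in\Theta$, the number $u^\top\Delta M^{1/2}\theta$ is a centered average of copies of $w(X)(u^\top z)(X^\top\theta)$. These are bounded by $\sqrt{7m}$ and have second moment at most $1$. With $r=d\iota$, (T2) bounds the average by a constant times $\sqrt{d\iota/n}+\sqrt m\,d\iota/n\lesssim\sqrt{d\iota/n}$.

The unit sphere has a $\frac12$-net of size at most $5^d$. So does $\Theta$, in the norm whose unit ball it is. The supremum of a bilinear form is at most four times its largest absolute value on these nets. A union bound and~\eqref{eq:delta} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}
Fix an epoch, and condition on an outcome of $\mF_n$ for which Claim~\ref{cl:pre}(a)--(c) hold at all levels. Until the last step, fix a context $x\in\mX$ of level $m$. Let $\mT_1,\dots,\mT_B$ be the complete blocks, let $t_b=n+bh$, and write $p_b$ for $\pi_t(\cdot|x)$ with $t\in\mT_b$. Put
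\[
Q=2P-PMP,\qquad g_s(i)=1+x^\top Qv_s(i),\qquad g_{s,b}(i)=1+x^\top Q_bv_s(i).
\]
Then $\E[Q_b|\mF_{t_b}]=Q$. We omit $i$ when discussing a single coordinate.

We need a second filtration. Realize the agent's random choices by independent uniform seeds. Let $\mG_s$ be generated by $\mF_n$, by \emph{all} seeds and \emph{all} contexts $X_t$ of the epoch, and by the oracle contexts $\tilde X_t$ with $t\le s$. Then $\mF_s\subseteq\mG_s$, and $\tilde X_s$ is independent of $\mG_{s-1}$. The whole life $(J_{s,t})_t$ of a record depends only on $\pi_s$, $G_s$, the contexts $X_t$ and the seeds. Hence it is $\mG_{s-1}$-measurable. So are $\theta_{i,s}$, $\rho_s$ and all the matrices $Q_b$.

\begin{lemma}
\label{lem:mom}
There is $\epsilon\lesssim m\sqrt d\,\iota/n\le1$ such that $|\E_s[g_s]-1-\ell_s(x,i)|\le\epsilon$. Moreover, $g=g_s$ satisfies
\begin{equation}
\label{eq:mom}
\sup_{\tilde X_s\in\mX}|g|\lesssim m,\qquad\E[g^2|\mG_{s-1}]\lesssim m,\qquad|\E[g|\mG_{s-1}]|\lesssim1.
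\end{equation}
It is likely that~\eqref{eq:mom} also holds for all $g=g_{s,b}(i)$ with $b<B$ and $s\le t_b$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_{i,s}$. We have $\E[v_s|\mG_{s-1}]=\E_s[v_s]=(M-\lambda I)\theta$ and $\lambda\|\theta\|_{M^{-1}}\le\sqrt\lambda L=1/T$. Also $\|v_s\|_{M^{-1}}\le\sqrt{7m}$ and $\E[v_sv_s^\top|\mG_{s-1}]\preceq M$. Claim~\ref{cl:pre} gives $\|Qx\|_M\lesssim\sqrt m$, which proves the first two bounds in~\eqref{eq:mom} for $g_s$. Since $QM=I-(I-PM)^2$,
\[
|x^\top Q(M-\lambda I)\theta-x^\top\theta|\le|x^\top(I-PM)^2\theta|+\lambda|x^\top Q\theta|\lesssim\sqrt m\sqrt{\frac{m\iota}n}\sqrt{\frac{d\iota}n}+\frac{\sqrt m}T.
\]
This proves the assertion about $\epsilon$, and with it the third bound.

We turn to $g_{s,b}$. As $h=m\iota$, the matrix case of (T2) shows that $\|M^{-1/2}M_bM^{-1/2}\|\lesssim1$ is likely. On this event, $\|(2I-PM_b)y\|_M\lesssim\|y\|_M$ for all $y$. Hence $\|Q_bx\|_M\lesssim\sqrt m$, and the first two bounds follow as before.

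For the third, write $P(M-\lambda I)\theta=\theta+\zeta$. Claim~\ref{cl:pre} gives $\|\zeta\|_M\lesssim\sqrt{d\iota/n}+1/T\lesssim m^{-1/2}$. Thus
\[
\E[g_{s,b}|\mG_{s-1}]=1+x^\top(2I-PM_b)(\theta+\zeta)=-x^\top PM_b\theta+\mathcal O(1).
\]
Condition on $\mF_{t_b}$, which determines $\theta$. Then $x^\top PM_b\theta$ has mean $x^\top PM\theta=\mathcal O(1)$, by Claim~\ref{cl:pre}(c). Up to an additive constant, it is an average of the $h$ independent terms $w(X_t)(x^\top PX_t)(X_t^\top\theta)$. Their absolute values and second moments are $\lesssim m$. By (T2), the deviation is likely to be $\lesssim\sqrt{m\iota/h}+m\iota/h=2$.
\end{proof}

We apply the lemma as follows. Let $\gamma_s$ be a linear combination of $g_s$ and the $g_{s,b}$, with $\mG_{s-1}$-measurable coefficients whose absolute values sum to $\mathcal O(c_s)$. On the likely event of Lemma~\ref{lem:mom}, the triangle inequality gives
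\begin{equation}
\label{eq:comb}
\sup_{\tilde X_s\in\mX}|\gamma_s|\lesssim mc_s,\qquad\E[\gamma_s^2|\mG_{s-1}]\lesssim mc_s^2,\qquad|\E[\gamma_s|\mG_{s-1}]|\lesssim c_s.
\end{equation}

\paragraph{The ideal algorithm.} Write $\hat\ell_b=\hat\ell_b(x,\cdot)=\sum_sN_{s,b}g_{s,b}$, and define
\[
Z_b=\sum_sN_{s,b}g_s,\qquad r_t=\sum_sJ_{s,t}\frac{1-\rho_s}{\rho_s}g_s,\qquad R_b=r_{t_b},\qquad Y_b=\hat\ell_{b-1}-Z_{b-1}+Z_b+R_b-R_{b-1},
\]
with $\hat\ell_0=Z_0=R_0=0$. The ideal algorithm plays $\tilde p_b\propto\exp(-\eta\sum_{c<b}Y_c)$ in block $b$. By telescoping,
\begin{equation}
\label{eq:ideal}
\tilde p_{b+1}(i)\propto p_{b+1}(i)\exp\big(-\eta Z_b(i)-\eta R_b(i)\big).
\end{equation}
For $s<t$ we have $\E_t[J_{s,t}]=(1-\rho_s)J_{s,t-1}$. Also, $J_{t,t}$ and $g_t$ are independent given $\mF_{t-1}$. Therefore
\[
\E_t\Big[\sum_sJ_{s,t}g_s+r_t\Big]=\E_t\Big[\sum_s\frac{J_{s,t}g_s}{\rho_s}\Big]=r_{t-1}+\mu_t,\qquad\text{where }\mu_t:=\frac{\bar q_t}{\rho_t}\E_t[g_t].
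\]
Together with $\E[\hat\ell_{b-1}|\mF_{t_{b-1}}]=Z_{b-1}$, this yields
\begin{equation}
\label{eq:mean}
\E[Y_b|\mF_{t_{b-1}}]=\E\Big[\sum_{t\in\mT_b}\mu_t\,\Big|\,\mF_{t_{b-1}}\Big].
\end{equation}
Since $0\le1-\bar q_t/\rho_t\le\beta/\rho_t$ and $0\le1+\ell_t\le2$, Lemma~\ref{lem:mom} gives $|\mu_t|\lesssim1$ and
\begin{equation}
\label{eq:mu}
-\frac{2\beta}{\rho_t(i)}-\epsilon\le\mu_t(i)-1-\ell_t(x,i)\le\epsilon.
\end{equation}

The next lemma shows that the policy moves little during the life of a record. Put $k=1+\lceil2\iota/(\beta h)\rceil$.

\begin{lemma}
\label{lem:stab}
It is likely that $\eta|\Gamma|\le1/5$ whenever $\Gamma$ is a coordinate of some $Z_b$, of some $R_b$, or of a sum of at most $k$ consecutive vectors $\hat\ell_b$.
\end{lemma}
\begin{proof}
On the events of Claim~\ref{cl:life} and Lemma~\ref{lem:mom}, we have $|R_b|\lesssim m\iota^2/\beta$. In the other cases, $\Gamma=\sum_s\gamma_s$ as in~\eqref{eq:comb}, where $c_s$ counts the rounds of the relevant blocks in which record $s$ is open. On the same events,
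\[
\max_sc_s\le2\iota/\beta,\qquad\sum_sc_s\lesssim\iota^2kh\lesssim m\iota^3/\beta.
\]
So the $\mG$-conditional means add up to $\mathcal O(m\iota^3/\beta)$. The centered terms are bounded by $a\lesssim m\iota/\beta$ and have total conditional variance at most $v\lesssim m^2\iota^4/\beta^2$.

The range and the conditional variance of each term are $\mG$-predictable. We may therefore stop the martingale just before either bound is violated and apply (T2) with $r=\iota$. On the two events above, no stopping occurs. Hence $|\Gamma|\lesssim m\iota^3/\beta$ is likely. The implicit constant does not depend on $C_2$, so it suffices to take $C_2$ large.
\end{proof}

Let $\mA$ be the intersection of the likely events in Claim~\ref{cl:life} and Lemmas~\ref{lem:mom} and~\ref{lem:stab}. On $\mA$ we have $\eta|Y_b|\le1$, and $p_b(i)\lesssim p_{b'}(i)$ whenever $|b-b'|\le k$. By~\eqref{eq:ideal}, on $\mA$ we also have
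\begin{equation}
\label{eq:close}
\tilde p_1=p_1,\qquad\tilde p_b(i)\lesssim p_b(i),\qquad\|\tilde p_{b+1}-p_{b+1}\|_1\lesssim\eta\ip{p_b}{|Z_b|+|R_b|}.
\end{equation}
Define
\[
\Psi=\E\sum_{s=n+1}^{t_B}\sum_{i\in V}\frac{\pi_s(i|x)}{\rho_s(i)},\qquad\text{so that }\Psi\ge hB.
\]

\begin{lemma}
\label{lem:second}
$\E\big[\I_\mA\sum_{b=1}^B\ip{p_b}{Y_b^2+Z_b^2+h|R_b|}\big]\lesssim m\iota^3\Psi+1$.
\end{lemma}
\begin{proof}
Fix a coordinate, and let $\Gamma_b$ be $Y_b$ or $Z_b$. Collecting the terms of each record gives $\Gamma_b=\sum_{s\le t_b}\gamma_{s,b}$, where $\gamma_{s,b}$ is as in~\eqref{eq:comb} with
\[
c_{s,b}=N_{s,b-1}+N_{s,b}+|J_{s,t_b}-J_{s,t_{b-1}}|/\rho_s.
\]
Here $N_{s,0}=0$. A record opens and closes at most once. So on $\mA$,
\begin{equation}
\label{eq:csum}
\sum_bc_{s,b}\le2N_s+2J_{s,s}/\rho_s\lesssim\iota J_{s,s}/\rho_s.
\end{equation}
If $c_{s,b}\ne0$, then record $s$ is open in some round of $\mT_{b-1}\cup\mT_b$. On $\mA$, the number of such $s$ is at most $2h+\mathcal O(\iota^2)\lesssim h$. All of them lie in the blocks $b^-,\dots,b$, where $b^-=\max\{1,b-k\}$.

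Let $\Xi_b$ be the sum of $\gamma_{s,b}-\E[\gamma_{s,b}|\mG_{s-1}]$ over the rounds $s$ of these blocks. By~\eqref{eq:comb} and Cauchy--Schwarz, on $\mA$,
\[
\Gamma_b^2\lesssim\Xi_b^2+\Big(\sum_sc_{s,b}\Big)^2\lesssim\Xi_b^2+h\sum_sc_{s,b}^2.
\]
The weight $p_{b^-}$ is determined before block $b^-$ begins. Orthogonality of martingale differences therefore gives
\[
\E[\I_\mA p_b\Xi_b^2]\lesssim\E[p_{b^-}\Xi_b^2]\le\E\Big[p_{b^-}\sum_s\E[\gamma_{s,b}^2|\mG_{s-1}]\Big].
\]
Sum over $b$ and $i$, and restrict the last expectation to $\mA$ at a total cost of at most $1$. On $\mA$, the bounds~\eqref{eq:comb} apply, and both $p_b(i)$ and $p_{b^-}(i)$ are $\lesssim\pi_s(i|x)$ whenever $c_{s,b}\neq0$. Using $m\le h$, \eqref{eq:csum} and $\E_s[J_{s,s}]\le\rho_s$, we get
\[
\E\Big[\I_\mA\sum_b\ip{p_b}{\Gamma_b^2}\Big]\lesssim1+h\iota^2\,\E\sum_{s\le t_B}\sum_i\frac{\pi_s(i|x)J_{s,s}(i)}{\rho_s(i)^2}\le1+m\iota^3\Psi.
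\]

It remains to treat $h|R_b|\le h\sum_sJ_{s,t_b}|g_s|/\rho_s$. We work on $\mA$, where $J_{s,t_b}=1$ implies $p_b(i)\lesssim\pi_s(i|x)$.

A record with $N_s>h$ is open at no more than $2N_s/h$ of the times $t_b$. Its contribution to $\sum_bp_b(i)h|R_b(i)|$ is thus $\lesssim\iota\,\pi_s(i|x)J_{s,s}|g_s|/\rho_s^2$.

A record with $N_s\le h$ is open at no more than one of these times. For it we use
\[
h|g_s|/\rho_s\le h^2/\iota^2+\iota^2g_s^2/\rho_s^2.
\]
Only $\mathcal O(\iota^2)$ records per action are open at any time, so the terms $h^2/\iota^2$ contribute $\mathcal O(h^2B)$ in total. Since $\E_s[J_{s,s}(|g_s|+g_s^2)]\lesssim m\rho_s$, we conclude that
\[
\E\Big[\I_\mA\sum_b\ip{p_b}{h|R_b|}\Big]\lesssim h^2B+m\iota^2\Psi\lesssim m\iota^2\Psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $\mR(x,j)$ be the part of $\mR_T(x,j)$ that comes from the present epoch, given $\mF_n$. The incomplete block costs at most $2h$. By~\eqref{eq:mu}, and then by~\eqref{eq:mean} and $|\mu_t|\lesssim1$,
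\begin{align*}
\mR(x,j)&\le2h+2\epsilon n+2\beta\Psi+\E\sum_b\sum_{t\in\mT_b}\ip{p_b-e_j}{\mu_t}\\
&\le2h+2\epsilon n+2\beta\Psi+\E\sum_b\ip{\tilde p_b-e_j}{Y_b}+\mathcal O(h)\,\E\sum_b\|p_b-\tilde p_b\|_1.
\end{align*}
On $\mA$, apply~\eqref{eq:hedge} to the first sum, and use~\eqref{eq:close} and $h|Z_b|\le Z_b^2+h^2$. Lemma~\ref{lem:second} and $\eta m\iota^3\le\beta$ then give
\begin{equation}
\label{eq:perx}
\mR(x,j)\lesssim h+\epsilon n+\beta\Psi+\frac{\log K}\eta+\eta m\iota^3\Psi
\lesssim m\Big(\frac{\iota^4}\beta+\sqrt d\,\iota\Big)+\E\sum_{s,i}\pi_s(i|x)\min\Big\{1,\frac\beta{\bar q_s(i)}\Big\}.
\end{equation}
In the last sum, $s$ runs over the whole epoch.

We now average over $x\sim\mD$ and over $\mF_n$. By Claim~\ref{cl:pre}, a context has level $m$ with probability at most $2d\iota/m$; for the first level this is trivial. There are at most $\iota$ levels. So the first term in~\eqref{eq:perx} contributes $\lesssim d\iota^2(\iota^4/\beta+\sqrt d\,\iota)$.

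Applying Claim~\ref{cl:pre} to the largest level shows that a context has no level with probability $\lesssim d^2\iota^2/n$. This also holds when there are no levels, since then $n<C_1d^2\iota^2$. Such contexts cost $\lesssim d^2\iota^2$ in the epoch. The failure of Claim~\ref{cl:pre}(a)--(c) costs at most $1$.

Sum over the at most $\iota$ epochs, and apply Lemma~\ref{lem:graph} to the last term of~\eqref{eq:perx}. By~\eqref{eq:ghost},
\[
\mR_T\lesssim\frac{d\iota^7}\beta+\beta\iota\alpha T+d^2\iota^4\lesssim\iota^4\big(\sqrt{\alpha dT}+d^2\big).
\]

As for the running time, each $\hat\ell_b(\cdot,i)$ is affine. A policy is therefore stored as one ellipsoid and $K$ affine functions per level. Each evaluation of $w$ takes $\mathcal O(Td^2)$ operations, and there are at most $KT^2$ replays.
\end{proof}

\section{Proofs in Section~\ref{sec:lb}}
In both proofs the loss sequence is drawn at random before play. A lower bound on the average regret then holds for some fixed sequence.

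\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{proof}
Let $k=\lfloor K/\alpha\rfloor$. Take $\alpha$ disjoint cliques of $k$ \emph{regular} actions each, and note that $\alpha k\ge2$. Add the remaining actions to the first clique and give them loss $1$. Put $n=\lceil200T/(\alpha d)\rceil$, and define $\varepsilon>0$ by $(1+4\varepsilon^2)^n=1+k/16$. The assumption on $T$ gives $\varepsilon<1/2$, and
\[
4\varepsilon^2\ge\frac{\log(1+k/16)}n\gtrsim\frac{\alpha d\log(2K/\alpha)}T.
\]
For each $c\le d$, choose a regular action $a_c$ uniformly and independently. For regular $i$, the $c$-th coordinate of $\theta_{i,t}$ is an independent Bernoulli variable with mean $\frac12-\varepsilon\I\{i=a_c\}$. We show that $\PP(I_t=a_c\,|\,X_t=e_c)\le7/8$ for all $t$ and $c$. The average regret against the policy $e_c\mapsto a_c$ is then at least $\varepsilon T/8$, as required.

Condition on $X_t=e_c$ and on all $a_{c'}$ with $c'\ne c$. Let $\PP_a$ be the law when $a_c=a$. Let $\PP_0$ be the law when all regular actions have mean $\frac12$ at $e_c$. For a clique $H$, let $N_H$ count the rounds $s<t$ with $I_s\in H$ and $e_c\in\{X_s,\tilde X_s\}$. Then $\sum_H\E_0[N_H]\le2T/d$. By Markov's inequality, the average of $\PP_0(N_H>n)$ over the cliques is at most $1/100$.

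The losses of $H$ at $e_c$ that are revealed in these rounds can be generated by reading successive rows of an i.i.d.\ table. For a regular $a\in H$, the events $\{N_H>n\}$ and $\{N_H\le n,\ I_t=a\}$ depend on this table only through its first $n$ rows. Let $\Lambda_a$ be the likelihood ratio of $\PP_a$ to $\PP_0$ on those rows. Under $\PP_0$, the ratios within a clique are independent, with mean $1$ and second moment $1+k/16$. Their average therefore has second moment $17/16$. By Cauchy--Schwarz,
\[
\frac1k\sum_{a\in H\text{ regular}}\PP_a(N_H>n)\le\sqrt{\tfrac{17}{16}\PP_0(N_H>n)},\qquad
\PP_a(N_H\le n,\ I_t=a)\le\sqrt{\big(1+\tfrac k{16}\big)\PP_0(I_t=a)}.
\]
Averaging and using the concavity of the square root,
\[
\frac1{\alpha k}\sum_a\PP_a(I_t=a)\le\sqrt{\frac{17}{1600}}+\sqrt{\frac{1+k/16}{\alpha k}}\le0.11+\frac34<\frac78.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbfree}}
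\begin{proof}
The actions are an isolated action $0$ and the vectors $u\in\{\pm1\}^n$, with orthogonal vectors adjacent. Frankl and R\"odl~\cite{frankl} proved that, for $n$ divisible by $4$, a subset of $\{\pm1\}^n$ with no orthogonal pair has at most $2^{(1-c)n}$ elements, where $c>0$ is absolute. This bounds the independence number.

Let $\varepsilon=\frac16\sqrt{K/T}\le\frac1{2n}$, and fix signs $\omega=(\omega_u)$. Let $\zeta_{u,t}\in\{\pm1\}$ be independent with mean $\varepsilon\omega_u$. Action $0$ has loss $0$. At the context $(1,\xi)$, action $u$ has the linear loss
\[
\frac14\Big(1-\frac{\ip u\xi}n\Big)+\frac{\zeta_{u,t}}2\cdot\frac{\ip u\xi}n\in[-1,1].
\]
Compare with the policy that plays $\xi$ if $\omega_\xi=-1$ and plays $0$ otherwise. Call round $t$ \emph{wasteful} if $I_t\notin\{0,\xi_t\}$. Such a round has expected regret at least $\frac1{2n}-\frac\varepsilon2\ge\frac1{4n}$, and no round has negative expected regret. We may assume that the regret is at most $\sqrt{KT}$ for every $\omega$, since otherwise we are done. The expected number of wasteful rounds is then at most $4n\sqrt{KT}\le4T/K$.

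Suppose that round $t$ is not wasteful and $\xi_t\ne u$. Then $u$ is observed only if $\ip u{\xi_t}=0$, so the feedback does not depend on $\zeta_{u,t}$. The expected number of other rounds is at most $T/(K-1)+4T/K\le6T/K$. Each adds at most $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ to the Kullback--Leibler divergence between the histories under $\omega$ and under $\omega$ with $\omega_u$ flipped. This divergence is therefore at most $1/2$. By Pinsker's inequality, so is the total variation distance.

At the context $(1,u)$, playing $u$ costs $\varepsilon/2$ if $\omega_u=1$, and not playing it costs at least $\varepsilon/2$ if $\omega_u=-1$. For uniformly random $\omega$, one of these errors occurs with probability at least $1/4$ in each round. The average regret is thus at least $\varepsilon T/8=\sqrt{KT}/48$.
\end{proof}

\end{document}
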